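# THE PRICE OF NON-INCREASING STEP-SIZES: TIGHT BOUNDS FOR ADAPTIVE METHODS ON STRONGLY CONVEX LOSSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ADAGRAD, AMSGRAD and GAME are designed so that their effective step-size never grows. GAME also aims to avoid shrinking it prematurely. We determine how far any redesign of the second-order estimate can go in this direction. We study the last iterate of deterministic methods with exact gradients on smooth strongly convex losses in dimension $d\ge2$. The loss has condition number $\kappa$ relative to an unknown matrix with eigenvalues in $[1,\Lambda]$, where $\Lambda\le\kappa$. Without momentum, the best method with non-increasing step-sizes needs, in the worst case, $\Theta(\kappa\min\{d,\Lambda\})$ iterations per digit of accuracy if that matrix is diagonal, and $\Theta(\kappa d\log(1+\Lambda/d))$ if it is full. For $d\ge\Lambda$, this is the order of plain gradient descent. We also give tight bounds when the step-size may grow in at most $N\le d/2-1$ iterations, and show that $O(d\log(1+\Lambda))$ such iterations reduce the cost to $O(\kappa)$. The lower bounds extend to momentum $\beta$, up to a factor depending on $\beta$, if the step-size stays away from zero on linearly convergent runs.

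***Index Terms*—** adaptive methods, lower bounds, preconditioning, second-order estimate

## 1. INTRODUCTION

Adaptive methods such as ADAGRAD [1] and ADAM [2] divide each update by a preconditioner $Q_t$ built from past gradients. After showing that ADAM can diverge, [3] proposed to enforce $\Gamma_t=Q_t-Q_{t-1}\succeq0$, which led to AMSGRAD. Other repairs keep this condition and change the weights on past gradients [4, 5]. GAME [6] starts from the observation that AMSGRAD fixes its step-sizes too early. It uses linearly growing weights and proves $\Gamma_t\succeq0$ in its Lemma 2, with the aim of combining this safeguard with the adaptivity of ADAM.

How well can this aim be met by the best possible estimate? It is known that $\Gamma_t\succeq0$ is not necessary for convergence [7], and lower bounds exist for particular update rules [8]. A precise test of adaptivity is to compare a method with the best fixed preconditioner on a strongly convex loss. In the diagonal case, [9] loses a factor $2d$ with a monotone rule and a factor $\sqrt{2d}$ with a non-monotone one, and [10] removes the loss asymptotically by online learning. To our knowledge, it was not known whether all monotone rules must lose an unbounded factor.

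We show that they must, and we determine the factor up to a constant. The result concerns deterministic rules, exact gradients and the last iterate, on the classes of Assumption 1. The rule may use full matrices, function values, unlimited memory and an arbitrarily long initial phase. We also determine what is gained when $\Gamma_t\succeq0$ may fail in $N\le d/2-1$ iterations. These bounds are tight without momentum. With momentum, the lower bounds hold under a boundedness assumption and with constants depending on the momentum.

The closest lower bounds are geometric. For nested ellipsoids that must contain a stream of points, [11] proves an upper bound of order $\sqrt{d\log(\text{aspect ratio})}$ and a lower bound $\sqrt d$ for approximating John's ellipsoid. A nearly tight lower bound for non-symmetric bodies is given in [12]. One round of our diagonal construction uses the sign-vector idea of [11]. An optimizer, however, is not required to make $Q_t$ dominate the Hessian, and it could steer around a bad direction by tiny changes of $Q_t$. For instance, the non-increasing steps $1/\lambda_1\ge\dots\ge1/\lambda_d$ minimize exactly a quadratic with eigenvalues $\lambda_i$. Our main technical step excludes all such behavior.

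## 2. ALGORITHM

This section defines the methods covered by the lower bound and gives the algorithm used for the upper bound.

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_D^2=x^\top Dx$, and $\preceq$ for the positive semi-definite order. The vector $\mathbf 1$ has all entries equal to one. In the full case $[X]=X$, and in the diagonal case $[X]$ is the diagonal part of $X$.

### 2.2. Monotone Methods

From a fixed $\theta_1\in\mathbb R^d$ and $m_0=0$, a *method* computes

$$g_t=\nabla f(\theta_t),\qquad m_t=\beta_tm_{t-1}+\gamma_tg_t,\qquad \theta_{t+1}=\theta_t-Q_t^{-1}m_t. \tag{1}$$

Here $Q_t\succ0$ is any deterministic function of $(\theta_j,f(\theta_j),g_j)_{j\le t}$ and of the parameters of the problem class. Either $m_t=g_t$, which we call $\beta=0$, or $(\beta_t,\gamma_t)$ is a fixed sequence tending to $(\beta,1-\beta)$ with $\beta\in(0,1)$.

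An iteration $t\ge2$ is a *violation* if $\Gamma_t=Q_t-Q_{t-1}\not\succeq0$. A method without violations is *monotone*.

Unconstrained GAME, with $\alpha_t=\alpha/(t+1)$ and $\epsilon=0$ as in Lemma 2 of [6], is the monotone method

$$\beta_t=\frac{\beta}{1-\beta^t},\qquad \gamma_t=\frac{1-\beta}{1-\beta^t},\qquad Q_t^2=\frac{t+1}{\alpha^2(t+2)}\,\mathrm{diag}\Big(\sum_{i\le t}(i+1)g_i^2\Big). \tag{2}$$

All our hard instances have $g_1=\mathbf 1$, so this $Q_t$ is positive definite. Diagonal and full-matrix ADAGRAD with a positive initial accumulator are also monotone, as is AMSGRAD.

### 2.3. A Method with Few Violations

Algorithm 1 enlarges $Q_t$ after a step that was too long. It reduces $Q_t$ only after a step that was too short by a factor $R$.

> **Algorithm 1**
>
> **Input:** $\theta_1$, $\kappa$, tolerance $R\ge4$, and $Z\leftarrow0$.
>
> **for** $t=1,2,\dots$ (if $g_t=0$, nothing changes any more) **do**
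>
> 1. $Q_t=RI+Z$ and $\theta_{t+1}=\theta_t-Q_t^{-1}g_t$;
> 2. $\sigma=\theta_{t+1}-\theta_t$, $\ y=g_{t+1}-g_t$, $\ v=y/\sqrt{\sigma^\top y}$;
> 3. **if** $v^\top Q_t^{-1}v>1$ **then** $Z\leftarrow Z+[vv^\top]$;
> 4. **else if** $\sigma^\top Z\sigma>R\kappa\,\sigma^\top y$ **then** $Z\leftarrow Z-\frac12[uu^\top]$, where $u=Z\sigma/\sqrt{\sigma^\top Z\sigma}$.
>
> **end for**

## 3. CONVERGENCE ANALYSIS AND LOWER BOUNDS

**Assumption 1 (Hidden Preconditioner)** *Let $1\le\Lambda\le\kappa$. There is a reference matrix $D$, with $I\preceq D\preceq\Lambda I$, such that $f-\frac1{2\kappa}\|\cdot\|_D^2$ and $\frac12\|\cdot\|_D^2-f$ are convex.*

Let $\mathcal F_{\rm full}$ be the class of such functions, and $\mathcal F_{\rm diag}$ the subclass with diagonal $D$. A method has *time constant* $K\ge1$ on a class if every $f$ in the class satisfies

$$\limsup_{t\to\infty}\frac1t\log\|g_t\|^2\le-\frac1K. \tag{3}$$

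A method that knew $D$ would have time constant $\kappa$. Gradient descent with step $1/\Lambda$ has time constant $\kappa\Lambda$.

**Assumption 2 (Violation Budget)** *Every run has at most $N$ violations, and $d_N:=d/(N+1)\ge2$.*

**Assumption 3 (Only for Momentum)** *If $\beta>0$, then $\sup_t\|Q_t\|<\infty$ on every run whose gradients decay geometrically.*

Assumption 3 holds for (2), for ADAGRAD, and for AMSGRAD with a constant learning rate. Define

$$R_{\rm full}=d_N\log\Big(1+\frac{\Lambda}{d_N}\Big),\qquad R_{\rm diag}=\min\{d,R_{\rm full}\},$$

and let $\star$ stand for either diag or full.

**Theorem 1** *There is an absolute constant $c>0$ such that every method (1) satisfying Assumptions 2 and 3, with time constant $K$ on $\mathcal F_\star$, obeys*

$$K+\frac1{1-\beta}\ \ge\ c\,(1-\beta)\,\kappa R_\star .$$

*The method may use full matrices $Q_t$ in both cases.*

**Lemma 1** *On $\mathcal F_\star$, the corresponding version of Algorithm 1 has time constant $2R\kappa$ and at most $\frac dR\big(16+8\log_2(1+\Lambda/R)\big)$ violations.*

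**Theorem 2** *For every $N\ge0$ with $d_N\ge2$, some method without momentum and with at most $N$ violations has time constant $K=O(\kappa R_\star)$ on $\mathcal F_\star$. In the diagonal case its $Q_t$ are diagonal. It satisfies $\|g_{t+1}\|^2\le C_0e^{-t/K}\|g_1\|^2$ for all $t$, with $\log C_0=O(d\log^2(2d\Lambda))$.*

**Corollary 1** *Let $d\ge2$ and $\Lambda\le\min\{d,\kappa\}$. On $\mathcal F_{\rm diag}$, no monotone method without momentum has a time constant below an absolute constant times $\kappa\Lambda$. Algorithm 1 with $R=4$ has time constant $8\kappa$ and $O(d\log(1+\Lambda))$ violations.*

The corollary follows from Theorem 1 and Lemma 1, since $d\log(1+\Lambda/d)\ge\Lambda\log2$ for $\Lambda\le d$. All other proofs are in the supplementary materials.

| Method | $\mathcal F_{\rm diag}$ | $\mathcal F_{\rm full}$ |
|---|---|---|
| Gradient descent | $\kappa\Lambda$ | $\kappa\Lambda$ |
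| Best monotone method | $\Theta(\kappa\min\{d,\Lambda\})$ | $\Theta(\kappa d\log(1+\Lambda/d))$ |
| Best with $N\le d/2-1$ violations | $\Theta(\kappa R_{\rm diag})$ | $\Theta(\kappa R_{\rm full})$ |
| Algorithm 1 with $R=4$ | $8\kappa$ | $8\kappa$ |

**Table 1.** Time constants without momentum, for $d\ge2$ and $\Lambda\le\kappa$.

## 4. CONCLUSIONS

In the setting studied here, premature shrinking of the step-size is a consequence of the condition $\Gamma_t\succeq0$ itself. No weighting of past gradients removes it, and neither does any other deterministic rule within our assumptions. A finite number of violations does remove it. Our results do not address randomized rules, the best iterate, or the stochastic non-convex rate of [6]. We do not claim that the dependence on $\beta$ is optimal, and we do not know whether Assumption 3 can be dropped.

## 5. REFERENCES

[1] J. Duchi, E. Hazan, and Y. Singer, "Adaptive subgradient methods for online learning and stochastic optimization," *JMLR*, 2011.

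[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," *ICLR*, 2015.

[3] S. J. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," *ICLR*, 2018.

[4] H. Huang, C. Wang, and B. Dong, "Nostalgic Adam: Weighting more of the past gradients when designing the adaptive learning rate," *IJCAI*, 2019.

[5] H. Zhong et al., "Adam revisited: a weighted past gradients perspective," arXiv:2101.00238.

[6] D. Wang, H. Zhang, T. Xu, F. Shang, H. Liu, Y. Liu, and S. Shen, "GAME: A globally adaptive method for training deep neural networks."

[7] F. Zou, L. Shen, Z. Jie, W. Zhang, and W. Liu, "A sufficient condition for convergences of Adam and RMSProp," *CVPR*, 2019.

[8] J. Yang, X. Li, I. Fatkhullin, and N. He, "Two sides of one coin: the limits of untuned SGD and the power of adaptive methods," arXiv:2305.12475.

[9] F. Kunstner, V. S. Portella, M. Schmidt, and N. Harvey, "Searching for optimal per-coordinate step-sizes with multidimensional backtracking," arXiv:2306.02527.

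[10] W. Gao, Y.-C. Chu, Y. Ye, and M. Udell, "Gradient methods with online scaling," arXiv:2411.01803.

[11] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Streaming algorithms for ellipsoidal approximation of convex polytopes," *COLT*, 2022.

[12] Y. Makarychev, N. S. Manoj, and M. Ovsiankin, "Near-optimal streaming ellipsoidal rounding for general convex polytopes," arXiv:2311.09460.

[13] R. H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM J. Numer. Anal.*, 1989.

[14] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

---

# Supplementary Materials

## 1. Proofs of Lemma 1 and Theorem 2

Consider a step without momentum, and define $\sigma,y,v$ as in Algorithm 1. Co-coercivity and strong convexity [14, Section 2.1] give

$$v^\top D^{-1}v\le1,\qquad \sigma^\top D\sigma\le\kappa\,\sigma^\top y. \tag{4}$$

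If $Q=Q_t$ satisfies $v^\top Q^{-1}v\le1$ and $\sigma^\top Q\sigma\le K\sigma^\top y$, then

$$\|g_{t+1}\|_{Q^{-1}}^2=\|g_t\|_{Q^{-1}}^2-2\sigma^\top y+y^\top Q^{-1}y\le(1-1/K)\|g_t\|_{Q^{-1}}^2, \tag{5}$$

because $\|g_t\|^2_{Q^{-1}}=\sigma^\top Q\sigma$.

**Proof of Lemma 1.** We compare a trace with a determinant, as in [13, 11].

An update in line 3 raises $\mathrm{tr}(D^{-1}Z)$ by $v^\top D^{-1}v\le1$. It multiplies $\det Q$ by at least $1+v^\top Q^{-1}v>2$.

In line 4, Cauchy–Schwarz gives $uu^\top\preceq Z$. Hence $Z$ stays positive semi-definite, and $\det Q$ is multiplied by at least $1-\frac12u^\top Q^{-1}u\ge\frac12$. The trace falls by

$$\frac12u^\top D^{-1}u\ge\frac{(u^\top\sigma)^2}{2\sigma^\top D\sigma}=\frac{\sigma^\top Z\sigma}{2\sigma^\top D\sigma}>\frac R2 .$$

After $n_+$ updates of the first kind and $n_-$ of the second, we have $0\le\mathrm{tr}(D^{-1}Z)\le n_+-Rn_-/2$. Thus $n_-\le2n_+/R\le n_+/2$ and $\mathrm{tr}\,Z\le\Lambda n_+$. By the AM–GM inequality,

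$$2^{n_+/2}\le\det(I+Z/R)\le\Big(1+\frac{\Lambda n_+}{Rd}\Big)^d.$$

With $x=n_+/d$, this gives $2^{x/2}\le(1+x)(1+\Lambda/R)\le4\cdot2^{x/4}(1+\Lambda/R)$. Therefore $n_+\le d(8+4\log_2(1+\Lambda/R))$, and the bound on $n_-$ follows. In every step without an update, (4) and $D\succeq I$ show that (5) holds with $K=2R\kappa$. ∎

**Proof of Theorem 2.** If $\Lambda<d_N$, take $Q_t=\Lambda I$. Then (5) holds with $K=\kappa\Lambda=O(\kappa R_{\rm full})$.

If $\Lambda\ge d_N$, run Algorithm 1 with $R=d_N(17+8\log_2(1+\Lambda/d_N))=O(R_{\rm full})$. By Lemma 1 it has fewer than $N+1$ violations.

It remains to treat $\mathcal F_{\rm diag}$ when $R_{\rm full}>d$. We use a variant of the box rule of [9]. Start from $Q_1=I$. Whenever $v^\top Q^{-1}v>1$, replace each $Q_{ii}$ by $\max\{Q_{ii},2dv_i^2\}$. This rule is monotone, and $Q\preceq2dD$ by (4). Each update at least doubles some entry, so there are at most $d\log_2(2d\Lambda)$ updates. All other steps satisfy (5) with $K=2d\kappa$.

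In every case $Q_t\succeq I$, its condition number is polynomial in $2d\Lambda$, and it changes $O(d\log(2d\Lambda))$ times. A step that causes a change multiplies $\|g_t\|$ by at most $1+\Lambda$. Applying (5) between changes gives the stated $C_0$. ∎

## 2. Proof of Theorem 1

Fix a method as in Theorem 1, and put

$$\bar K=K+\frac1{1-\beta},\qquad a=\frac{1-\beta}9,\qquad b=\frac{4\bar K}{\kappa}.$$

It suffices to prove $b\ge aR_\star/330$.

### 2.1. Reduction to a Matrix Game

For a finite non-empty set $\mathcal D$ of reference matrices of the class, define the open convex set of symmetric matrices

$$\mathcal U=\mathcal U(\mathcal D)=\{H:\ D/\kappa\prec H\prec D\ \text{ for all }D\in\mathcal D\}.$$

A *$\mathcal D$-function* is a $C^2$ function with all Hessians in $\mathcal U$ and $\nabla f(\theta_1)=\mathbf 1$. It belongs to $\mathcal F_\star$ and is $1/\kappa$-strongly convex.

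A *$\mathcal D$-history* is a finite initial part $h=(\theta_j,f(\theta_j),g_j)_{j\le t}$ of the run on a $\mathcal D$-function, with all $g_j\ne0$. We say that this function *realizes* $h$, and we write $|h|=t$, $Q(h)=Q_t$ and $P(h)=Q_t^{-1}$. If $\mathcal U\ne\emptyset$, a quadratic gives a history of length one. A history remains a history when $\mathcal D$ shrinks.

**Lemma 2** *Every $\mathcal D$-history extends to a $\mathcal D$-history $h$ such that*

$$aH\preceq Q(h)\preceq\kappa bH$$

*for every $H$ that satisfies $D/\kappa\preceq H\preceq D$ for all $D\in\mathcal D$.*

We prove Lemma 2 in Section 3. Taking $\mathcal D=\{I\}$ shows that $b\ge a$ when $\kappa>1$. For $\kappa=1$ this inequality is trivial.

In the rest of this section all candidates satisfy $3I\preceq D\preceq\Lambda I$, so $2I\in\mathcal U$. We shrink $\mathcal D$ repeatedly. Each time we extend the current history by a fixed choice from Lemma 2, and we call the resulting matrix $Q$ an *answer*. Since $\Lambda\le\kappa$, we may take $H=I+vv^\top$ or $H=\bar D/\kappa$. Every answer therefore has two properties.

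- **(A)** If $v^\top(D-I)^{-1}v\le1$ for all $D\in\mathcal D$, then $Q\succeq a\,vv^\top$.
- **(B)** If $D\preceq\bar D\preceq\Lambda I$ for all $D\in\mathcal D$, then $Q\preceq b\bar D$.

If an answer does not dominate the previous one, a violation occurred between them.

### 2.2. The Diagonal Class

Write $R=R_{\rm diag}$. Since $b\ge a$, we may assume $R\ge10$. Put

$$p=\lceil10d/R\rceil\le\min\{d,11d/R\},\qquad n=\lceil(N+1)/p\rceil,\qquad x=R/d_N .$$

Then $n\le1+x/10$ and $\Lambda\ge d_N(e^x-1)\ge Re^{x/2}$. Hence

$$5\cdot2^nd/p\le R\,2^{x/10}\le\Lambda. \tag{6}$$

A candidate is given by a list $i_1,\dots,i_{N+1}$ of distinct coordinates. It is the diagonal matrix with entry $1+4\cdot2^{\lceil j/p\rceil}$ at $i_j$ and entry $\Lambda$ elsewhere. In round $j=1,\dots,N+2$, the set $\mathcal D$ consists of the lists that begin with the coordinates $i_1,\dots,i_{j-1}$ already chosen. Let $Q^{(j)}$ be the answer.

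For $j\le N+1$, put $k=\lceil j/p\rceil$. Let $S$ be the set of coordinates not yet chosen, so $|S|\ge d/2$. Let $v$ have entries $\pm\sqrt{2^k/p}$ on $S$ and zero elsewhere. By (6), every $D\in\mathcal D$ satisfies

$$v^\top(D-I)^{-1}v\le\sum_{l\ge k}\frac{2^k}{4\cdot2^l}+\frac{2^nd}{p(\Lambda-1)}\le1 .$$

By (A), $a\,v^\top(Q^{(j)})^{-1}v\le1$. Average over the signs and use $Q_{ii}(Q^{-1})_{ii}\ge1$. This gives an $i\in S$ with $Q^{(j)}_{ii}\ge ad\,2^k/(2p)$.

Choose $i_j=i$. Apply (B) in the next round, with entry $1+4\cdot 2^k$ at $i$ and $\Lambda$ elsewhere. This gives $Q^{(j+1)}_{ii}\le5b\,2^k$.

If $b<ad/(10p)$, we obtain $N+1$ violations in a single run, which is impossible. Hence $b\ge ad/(10p)\ge aR_{\rm diag}/110$.

### 2.3. The Full Class

If $\Lambda<8d_N$, then $R_{\rm full}\le3R_{\rm diag}$, and Section 2.2 applies because $\mathcal F_{\rm diag}\subset\mathcal F_{\rm full}$. Otherwise put

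$$r=\lfloor d_N\rfloor-1\ge\frac{d_N}3,\qquad n=\Big\lfloor\log_4\frac{\Lambda}{2d_N}\Big\rfloor\ge\frac14\log\Big(1+\frac\Lambda{d_N}\Big).$$

Then $n\ge1$ and $(r+1)4^n\le\Lambda-1$. It suffices to prove $b\ge arn/16$.

Take $N+1$ disjoint blocks of $r+1$ coordinates. In one block, with basis $e_0,\dots,e_r$, let $\xi_1,\dots,\xi_n$ be vectors of the form $\sum_{i=1}^r\pm e_i$. Define

$$u_k=e_0+\sum_{j\le k}2^{-j}\xi_j,\qquad u=u_n,$$

so that $1\le\|u\|^2\le r+1$. On this block, let $D_u$ have eigenvalue $3(r+1)/\|u\|^2$ along $u$ and eigenvalue $\Lambda$ on $u^\perp$. The candidates are block diagonal. They equal some $D_u$ on each block and $\Lambda I$ on the unused coordinates.

We treat the blocks in turn. In the current block, stage $k=1,\dots,n+1$ restricts $\mathcal D$ by fixing $\xi_1,\dots,\xi_{k-1}$. Its answer $Q^{(k)}$ does not depend on $\xi_k,\dots,\xi_n$.

For $k\le n$ and $1\le i\le r$, let

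$$v=\sqrt{r+1}\;2^{k-1}\big(e_i-(u_{k-1})_i\,e_0\big).$$

For every $u$ still possible at stage $k$, we have $(v^\top u)^2\le r+1$. Also $\|v\|^2\le(r+1)4^n/2$. Consequently

$$v^\top(D_u-I)^{-1}v\le\frac{(v^\top u)^2}{3(r+1)-\|u\|^2}+\frac{\|v\|^2}{\Lambda-1}\le1 .$$

By (A),

$$\tau_k:=\sum_{i=1}^rQ^{(k)}_{ii}\ge a\,r(r+1)4^{k-1}.$$

Suppose that no choice of signs causes a violation between stages $1$ and $n+1$. With $Q^{(0)}=0$ and $\tau_0=0$, every $\Delta_k=Q^{(k)}-Q^{(k-1)}$ is then positive semi-definite. Choose the signs independently and uniformly. Averaging first over $\xi_k$ gives $E[u^\top\Delta_ku]\ge4^{-k}E[\tau_k-\tau_{k-1}]$. Summation by parts yields

$$E[u^\top Q^{(n)}u]\ge\frac34\sum_{k=1}^n4^{-k}E[\tau_k]\ge\frac3{16}\,a\,r(r+1)n .$$

On the other hand, apply (B) at stage $n+1$, with $\bar D=D_u$ on this block and $\Lambda I$ elsewhere. This gives $u^\top Q^{(n)}u\le u^\top Q^{(n+1)}u\le3(r+1)b$. Hence $b\ge arn/16$.

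If $b<arn/16$, we can therefore force a violation in each of the $N+1$ blocks, which is impossible. This proves Theorem 1, given Lemma 2. ∎

## 3. Proof of Lemma 2

Fix $\mathcal D$. All histories and extensions below are $\mathcal D$-histories. Put $\rho=1-1/(2\bar K)$, so that $\rho>e^{-1/(2K)}$ and $\rho\ge(1+\beta)/2$. Call a $\mathcal D$-function *regular* if all gradients in its infinite run are non-zero.

We first show that the loss can be changed near its minimizer without changing the past. We then drive the method into a state where its preconditioner is almost frozen. Finally, we show that this preconditioner must suit every Hessian in $\mathcal U$.

**Lemma 3** *Let $f$ realize $h$.*

*(i) For every $\eta>0$, some regular function within $C^2$-distance $\eta$ of $f$ realizes $h$.*

*(ii) For every $H\in\mathcal U$, some function with Hessian $H$ at its minimizer realizes $h$.*

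**Proof.** (i) Let $\mathcal B$ be the closed unit ball around the minimizer. The set $\nabla^2f(\mathcal B)$ is a compact subset of $\mathcal U$. After decreasing $\eta$, every perturbation supported in $\mathcal B$ with $C^2$-norm at most $\eta$ keeps the Hessians in $\mathcal U$ and the minimizer in the interior of $\mathcal B$.

Consider $t=|h|+1,|h|+2,\dots$ in order. If $g_t=0$ for the current function, then $\theta_t$ is its minimizer and differs from all earlier iterates. Add a smooth function supported in $\mathcal B$, of $C^2$-norm at most $2^{-t}\eta$, that vanishes near the earlier iterates and has non-zero gradient at $\theta_t$. The limit is the required function.

(ii) Place the minimizer at $0$, which is not a point of $h$, and put $H_0=\nabla^2f(0)$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ below $-2$ and to $0$ above $-1$. Add to $f$ the function

$$\tfrac12\chi_0\big(L^{-1}\log\|x\|\big)\,x^\top(H-H_0)x .$$

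It is supported in $\|x\|\le e^{-L}$, and its Hessian is $\chi_0\cdot(H-H_0)+O(1/L)$. As $L\to\infty$, the modified Hessians approach the segment $[H_0,H]\subset\mathcal U$ uniformly. A large $L$ works. ∎

**Lemma 4** *For every history $h_0$ there is a matrix $P\succeq0$, with $P\succ0$ if $\beta>0$, with the following property. For every $\varepsilon>0$, some extension $h$ of $h_0$ satisfies $P\preceq P(h)\preceq P+\varepsilon I$, and every proper extension $h'$ of $h$, of length $t$, satisfies*

$$\|g_t\|\le\rho^t,\qquad\|P(h')-P\|\le\varepsilon .$$

**Proof.** This is a Baire-type argument. Every infinite chain of proper extensions is the run on some member of $\mathcal F_\star$. Indeed, the realizing functions share their value and gradient at $\theta_1$ and have $\Lambda$-Lipschitz gradients. By Arzelà–Ascoli, a subsequence converges locally in $C^1$. The limit satisfies Assumption 1 and has all the recorded values and gradients.

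Suppose every extension of $h_0$ had a proper extension whose last gradient satisfies $\|g_t\|>\rho^t$. A chain of these would contradict (3). So we may pass to an extension after which $\|g_t\|\le\rho^t$ always holds.

Next, pass to an extension with the largest possible number of violations. No later violation can occur.

If $\beta>0$, we may also pass to an extension whose own extensions have uniformly bounded $Q$. Otherwise some chain would contradict Assumption 3.

Call the resulting history $h_1$. Proper extensions exist by Lemma 3(i). Choose a proper extension $h_{k+1}$ of $h_k$ for which $\mathrm{tr}\,P(h_{k+1})$ is within $1/k$ of the infimum over all proper extensions of $h_k$. The matrices $P(h_k)$ decrease to a limit $P$, which is positive definite if $\beta>0$. For every extension $h'$ of $h_{k+1}$, the matrix $P(h_{k+1})-P(h')$ is positive semi-definite with trace at most $1/k$. Take $h=h_{k+1}$ with $k$ large. ∎

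**Lemma 5** *For this $P$ and every $H\in\mathcal U$, all eigenvalues of $PH$ lie in $\big[\frac{1-\rho}2,\frac9{2(1-\beta)}\big]$.*

**Proof.** The matrix $PH$ is similar to $H^{1/2}PH^{1/2}\succeq0$. Suppose that it has an eigenvalue $\lambda\ge0$ outside the interval.

*Step 1: the linear model.* For a state $s=(x,m)$, call $x$ its position. Define

$$As=(x-Pm',m')\ \text{ with }\ m'=\beta m+(1-\beta)Hx,\qquad By=(1-\beta)(-Py,y).$$

If $\beta=0$, omit the second components, so that $A=I-PH$ and $B=-P$. We may assume that

$$\text{for }s\ne0\text{ and }i\ge1,\text{ the positions of }s\text{ and }A^is\text{ are not both zero.} \tag{7}$$

This is trivial for $\beta=0$. For $\beta>0$, the position of $A^i(0,m)$ is $-\beta U_i(PH)Pm$, where

$$U_0=0,\qquad U_1=1,\qquad U_{i+1}(X)=(1+\beta-(1-\beta)X)U_i(X)-\beta U_{i-1}(X).$$

The polynomials $U_i$, $i\ge1$, are non-zero, and $P\succ0$. So after multiplying $H$ by any positive scalar outside a countable set, all these $U_i(PH)$ are invertible. A scalar close to $1$ keeps $H\in\mathcal U$ and keeps $\lambda$ outside the interval.

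Consider the function $z\mapsto\frac{(1-z)(z-\beta)}{(1-\beta)z}$. It vanishes at $1$ and is at least $\frac{1-\rho}2$ at $\rho$. It is at most $\frac9{2(1-\beta)}$ at $-2$ and tends to $\infty$ as $z\to-\infty$. Hence it equals $\lambda$ at some $z\in(\rho,1]\cup(-\infty,-2]$.

Take a unit vector $w$ with $HPw=\lambda w$, and put $\ell(x,m)=w^\top x-\frac{\beta}{z-\beta}w^\top Pm$. Direct substitution gives

$$\ell(As)=z\,\ell(s),\qquad\ell(BHw)=z-1. \tag{8}$$

*Step 2: a standard invariant cone estimate.* Choose $\rho<\rho_1<\rho_2<\min\{1,|z|\}$ so that no eigenvalue of $A$ has modulus in $[\rho_1,\rho_2]$. Split $s=s^-+s^+$ along the corresponding invariant subspaces. There is a norm with

$$|s|=\max\{|s^-|,|s^+|\},\qquad|As^-|\le\rho_1|s^-|,\qquad|As^+|\ge\rho_2|s^+|.$$

We scale it so that $|s|\ge\|s\|$. By (8), $\ell(s^-)=0$.

Put $q=(\rho_1+\rho_2)/2$ and $\nu=(\rho_2-\rho_1)/2$. Suppose that $\sup_j\rho^{-j}|s_j|<\infty$ and $|s_{j+1}-As_j|\le\eta|s_j|$ for all $j\ge t$, where $\eta<\nu$. We claim that

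$$|s_j^+|\le(\eta/\nu)|s_j|\quad\text{and}\quad|s_{j+1}|\le q|s_j|\qquad(j\ge t). \tag{9}$$

We always have $|s_{j+1}^-|\le q|s_j|$. If $\nu|s_j^+|>\eta|s_j|$, then $|s_{j+1}^+|>q|s_j^+|$, and so $\nu|s_{j+1}^+|>\eta|s_{j+1}|$. By induction $|s_j^+|$ decays no faster than $q^j$, which contradicts $q>\rho$. This proves the first inequality. It implies $|s_{j+1}|=|s_{j+1}^-|$, which gives the second.

*Step 3: two runs.* From now on, constants and $O(\cdot)$ may depend on everything fixed so far. They do not depend on two small parameters $\delta$ and $\varepsilon$. We will derive $\delta=O(\varepsilon)$. This is a contradiction when $\delta$ is fixed and $\varepsilon\to0$.

Take $h$ from Lemma 4. By Lemma 3, it is realized by a regular $f$ with $\|\nabla^2f-H\|\le\varepsilon$ on a ball $\Omega$ centered at the minimizer. Place this minimizer at $0$, and put $s_j=(\theta_j,m_{j-1})$.

For $j>|h|$ we have $\|\theta_j\|\le\kappa\|g_j\|\le\kappa\rho^j$. Since $\beta<\rho$, the sequence $\rho^{-j}|s_j|$ is bounded. Choose $t_0>|h|$ so that, for $j\ge t_0$, the number $\kappa\rho^j$ is less than half the radius of $\Omega$, and $(\beta_j,\gamma_j)$ is within $\varepsilon$ of its limit. Then (9) holds from $t_0$ on, with $\eta=O(\varepsilon)$.

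Now let $t>t_0$, and let $r>0$ be at most the radius of $\Omega$. Suppose $\psi$ is smooth, is supported in $\Omega$, vanishes near $\theta_1,\dots,\theta_{t-1}$, and satisfies

$$\|\nabla\psi\|=O(\delta r),\qquad\|\nabla^2\psi\|=O(\delta). \tag{10}$$

For small $\delta$ and $\varepsilon$, the sum $f+\psi$ is a $\mathcal D$-function. By Lemma 3(i), there is a regular $f'$ within $C^2$-distance $\varepsilon\min\{1,r\}$ of $f+\psi$ that has the same first $t-1$ observations.

Its minimizer satisfies $\|x'\|=O((\delta+\varepsilon)r)$. By Lemma 4, its iterates $\theta'_j$ stay in $\Omega$ for $j\ge t$. Put $s_j'=(\theta'_j-x',m'_{j-1})$. Then (9) holds for $s'_j$ from $t$ on, with $\eta=O(\delta+\varepsilon)$. Moreover $\theta_t'=\theta_t$ and $m'_{t-1}=m_{t-1}$.

*Step 4: the case $\lambda=0$.* Here $Pw=0$, so $\beta=0$. Choose $t$ large, so that $r=|\theta_t|$ is smaller than every earlier $|\theta_j|$. Fix a smooth $\psi_0$, compactly supported in $\{|x|<1\}$, that equals $-w^\top Hx$ near $0$. Use $\psi(x)=\delta r^2\psi_0(x/r)$ in Step 3.

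Then $\nabla f'(\delta rw)=O(\varepsilon r)$, so $x'=\delta rw+O(\varepsilon r)$. In either run, step $j\ge t$ moves in direction $w$ by at most $\varepsilon$ times the gradient norm. By (9), this is $O(\varepsilon q^{j-t}r)$. Both runs pass through $\theta_t$, and they converge to $0$ and to $x'$ respectively. Hence $w^\top x'=O(\varepsilon r)$, and $\delta=O(\varepsilon)$.

*Step 5: the case $\lambda>0$; finding a place to perturb.* With momentum, an early iterate can pass very close to the minimizer and so probe a region that is visited much later. We show that such passes are rare.

By (7) and compactness, for each $W\ge1$ there is a constant $c_W>0$ such that the positions of $s$ and $A^is$ have norms summing to at least $4c_W|s|$, for $1\le i\le W$. Call $j>t_0$ *$W$-deep* if $\|\theta_j\|<c_W|s_j|$. For fixed $W$ and $i\le W$, we have $s_{j+i}=A^is_j+O(\varepsilon|s_j|)$ and $|s_{j+i}|\le|s_j|$. So for small $\varepsilon$, any two $W$-deep times are more than $W$ apart.

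Fix $n_0\ge2$ with $q^{n_0-1}\le c_1/4$, and put $W=2n_0$. For each large $k$, choose $t_k\in\{kn_0,kn_0+1\}$ that is not $1$-deep. By (9),

$$\|\theta_j\|\le\|\theta_{t_k}\|/4\qquad\text{for }j\ge t_k+n_0-1 .$$

Let $\mathcal B_k$ be the closed ball with center $\theta_{t_k}$ and radius $\|\theta_{t_k}\|/2$. These balls are disjoint, and $\mathcal B_k$ is visited only before time $(k+1)n_0$. At most $k/2+2+t_0$ of those times are $W$-deep or at most $t_0$. Hence some $\mathcal B_k$ is visited only at times after $t_0$ that are not $W$-deep. Fix this $k$, and put $r=\|\theta_{t_k}\|$.

A visit at time $j$ implies $c_W|s_j|\le\frac32r\le\frac32|s_{t_k}|$. By (9), $t_k-j$ is at most a constant. So the number of visits to $\mathcal B_k$ is at most a constant. By the pigeonhole principle, there are a constant $\omega>0$ and an interval $(r_0,r_0+3\omega r)\subset(r/4,r/2)$ that contains none of the distances $\|\theta_j-\theta_{t_k}\|$, $j\ge1$.

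*Step 6: the case $\lambda>0$; the perturbation.* Put $J=\{j:\|\theta_j-\theta_{t_k}\|\le r_0\}$ and $t=\min J$. Then $t>t_0$ and $|s_t|=O(r)$.

Let $\chi$ be a smooth cutoff that equals $1$ within distance $r_0+\omega r$ of $\theta_{t_k}$ and equals $0$ beyond distance $r_0+2\omega r$, with $\|\nabla^i\chi\|=O(r^{-i})$ for $i\le2$. The function

$$\psi(x)=\delta r\,\chi(x)\,w^\top Hx$$

satisfies (10). It vanishes near $\theta_1,\dots,\theta_{t-1}$ and on the ball $\|x\|\le r/2$. Use it in Step 3. The minimizer of $f+\psi$ is $0$, so $x'=O(\varepsilon r)$ and $s_t'-s_t=O(\varepsilon r)$.

By (9), there is a constant $n_1$ such that $|s_j|,|s'_j|\le r/4$ for all $j\ge T:=t+n_1$. In particular $J\subset[t,T)$. From time $T$ on, both runs stay in the ball where $\psi=0$. So (9) holds for both with $\eta=O(\varepsilon)$, and therefore

$$\ell(s_T')-\ell(s_T)=O(\varepsilon r). \tag{11}$$

For $t\le j<T$, the update (1) gives

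$$s'_{j+1}-s_{j+1}=A(s'_j-s_j)+B\nabla\psi(\theta_j')+O(\varepsilon r). \tag{12}$$

By (10) and (12), $\|\theta'_j-\theta_j\|=O((\delta+\varepsilon)r)<\omega r$ in this range. Hence $\nabla\psi(\theta_j')$ equals $\delta rHw$ if $j\in J$ and is zero otherwise. Applying $\ell$ to (12), and using (8) and (11), we obtain

$$\delta\,(z-1)\sum_{j\in J}z^{T-1-j}=O(\varepsilon).$$

Here $z\ne1$, because $\lambda>0$. A non-empty sum of distinct powers of $z$ is non-zero when $z>0$ or $z\le-2$. Only finitely many such sums have exponents in $[0,n_1)$. Thus $\delta=O(\varepsilon)$, which is the required contradiction. ∎

**Proof of Lemma 2.** Apply Lemma 4 to the given history. By Lemma 5, $P\succ0$. Taking $\varepsilon=\lambda_{\min}(P)$ gives an extension $h$ with $P\preceq P(h)\preceq2P$. For every $H\in\mathcal U$, the eigenvalues of $P(h)H$ then lie in $\big[\frac1{4\bar K},\frac9{1-\beta}\big]$. This is equivalent to $aH\preceq Q(h)\preceq\kappa bH$.

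Any $H$ allowed in Lemma 2 is a limit of matrices in $\mathcal U$, obtained by moving slightly towards a point of $\mathcal U$. The inequalities extend to it by continuity. ∎
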